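\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\newcommand{\Y}{\mathbb Y}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\boldsymbol\epsilon}
\newcommand{\ff}{\mathbf f}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Asymptotic Normality in the\\
Random Graph-based Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Leng estimate momentum and influence in a network autoregression with
latent homophily by differencing and instrumental variables. Their main theorem
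says that the estimator is asymptotically normal when the network size and the
length of the series both diverge. We give a short proof under weaker
assumptions. Summation by parts turns the score into a martingale plus end
terms, and one inequality, valid on every undirected graph without isolated
nodes, controls all dependence across the network. No mixing estimate or
$m$-dependent approximation is needed. The same argument covers networks of
fixed size and gives a necessary and sufficient condition on the length of the
series.
\end{abstract}
\noindent
{\bf Key Words:} {\it Instrumental variables; Martingales; Networks; Social
influence; Summation by parts.}

\section{Introduction}

Linked individuals may behave alike because they influence one another, or
because the traits that brought them together also drive their behaviour.
Repeated observations help to tell these explanations apart, since traits that
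stay constant disappear when the data are differenced. This paper concerns the
limit theorem on which the resulting inference rests.

Let $Y_{i,t}$ be the response of node $i\in\{1,\dots,N\}$ at time
$t\in\{0,\dots,T\}$. Let $A=(A_{ij})$ be the adjacency matrix of an undirected
simple graph on these nodes, with degrees $d_i=\sum_jA_{ij}$. The random
graph-based autoregressive model of \citet{WL}, abbreviated below as WL, is
\begin{equation}\label{model}
Y_{i,t+1}=\alpha Y_{i,t}+\frac{\beta}{d_i}\sum_jA_{ij}Y_{j,t}+f_i+\epsilon_{i,t+1},
\qquad f_i=\tilde f(C_i,U_i).
\end{equation}
Here $U_i$ is an observed covariate, $C_i$ is a latent trait and $\tilde f$ is
unknown. The traits also generate the links. For a symmetric measurable
$g:[0,1]^2\to[0,1]$ and uniform variables $\eta_{ij}$,
\begin{equation}\label{graphon}
A_{ij}=A_{ji}=\mathbf 1\{\eta_{ij}\le g(C_i,C_j)\},\qquad i<j.
\end{equation}
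Theorem 2 of WL gives the asymptotic normality of an instrumental variable
estimator of $\theta=(\alpha,\beta)^\top$ as $\min(N,T)\to\infty$. All their
subsequent theorems build on it. There are two obstacles to a proof. The
differenced errors are serially correlated, and the normalizing matrices
degenerate as $N$ grows, because an average over many neighbours fluctuates
very little.

\subsection{Literature review}

Network autoregression was introduced by \citet{Zhu}, who analyzed least
squares with a martingale central limit theorem. \citet{MS} and \citet{CP}
account for homophily by adding estimated latent positions as regressors. WL
instead difference out the node effects. Their proof, the only one of their
theorem known to us, has three layers. A spectral gap assumption yields a mixing
bound for the random walk on the graph. This bound gives entrywise majorants for
the powers of the autoregressive matrix, and from them a family of trace
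estimates. The series is then truncated, and the theorem of \citet{Janson} for
$m$-dependent variables is applied with a growing $m$.

The estimator is a network version of that of \citet{AH}. For panels of
independent scalar autoregressions, its limit theory with many units and many
periods is given by \citet{PH} and \citet{Phillips}. The summation by parts
that we use is taken from this literature; see in particular the supplement to
\citet{Phillips}. It is an instance of the decomposition of a stationary sum
into a martingale and a telescoping part \citep{Gordin,PS}. In cross-sectional
peer effect models, the loss of information caused by large degrees is studied
by \citet{HL} and \citet{WJ}. The latter paper normalizes by the Frobenius norm
of the row-normalized adjacency matrix, which is also the relevant scale here.

\subsection{Contributions}

Our proof rests on three observations. First, the regressors are the increments
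of the instruments, so the score becomes a martingale after summation by parts.
This removes the truncation. Second, the row-normalized adjacency matrix $W$
satisfies
\[
|W^j|_F\le |W|_F\qquad\text{for all }j\ge1 .
\]
This replaces the mixing bound and the trace estimates. It shows that, once
standardized, the instruments form a linear process whose coefficients decay
geometrically, uniformly over all graphs. Third, stationarity forces the
standardized matrix that has to be inverted to have symmetric part $-I_2/2$.
Its inverse is therefore bounded without any assumption.

The only limit theorem that we quote is the classical martingale central limit
theorem. The conditions of WL on the spectral gap, on influential nodes, and on
ranks and determinants all become unnecessary. We also determine exactly how
long the series must be for the conclusion to hold.

\subsection{Notations and organization of the paper}

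We write $|\cdot|$ for the Euclidean norm and $|\cdot|_F$ for the Frobenius
norm. For a random vector or matrix $x$, put $\|x\|_q=(E|x|_F^q)^{1/q}$. The
symbol $\preceq$ denotes the positive semidefinite order, square roots of
matrices are symmetric, and $\Rightarrow$ is weak convergence. The vectors
$\Y_t$, $\be_t$ and $\ff$ collect $Y_{i,t}$, $\epsilon_{i,t}$ and $f_i$ over the
nodes, and $\GG_N$ is the $\sigma$-field generated by the $C_i$, $U_i$ and
$\eta_{ij}$ with $i,j\le N$. For a graph without isolated nodes, set
\[
W=(A_{ij}/d_i),\qquad G=\alpha I_N+\beta W,\qquad \rho=|\alpha|+|\beta|,\qquad
s=|W|_F^2=\sum_{i=1}^N\frac1{d_i}\le N .
\]

Section \ref{sec:est} recalls the estimator, Section \ref{sec:ass} lists the
assumptions, Section \ref{sec:res} states the results and Section \ref{sec:con}
concludes. The proofs are in the Appendix.

\section{Estimation Method}\label{sec:est}

The absolute row sums of $G^j$ are at most $\rho^j$. For $\rho<1$ we may
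therefore work, as WL do, with the stationary solution of \eqref{model},
\begin{equation}\label{stationary}
\Y_t=\mu+\sum_{j\ge0}G^j\be_{t-j},\qquad \mu=\sum_{j\ge0}G^j\ff .
\end{equation}
Define the $N\times2$ matrices of instruments and regressors by
\[
\Z_t=(\Y_{t-1},\,W\Y_{t-1}),\qquad \X_t=\Z_{t+1}-\Z_t .
\]
With $\Delta\Y_t=\Y_t-\Y_{t-1}$, the model gives
$\Delta\Y_{t+1}=\X_t\theta+\Delta\be_{t+1}$. The estimator of WL is
\begin{equation}\label{estimator}
\hat\theta=\Big(\sum_{t=1}^{T-1}\Z_t^\top\X_t\Big)^{-1}\sum_{t=1}^{T-1}\Z_t^\top\Delta\Y_{t+1}
=\theta+\Big(\sum_{t=1}^{T-1}\Z_t^\top\X_t\Big)^{-1}\sum_{t=1}^{T-1}\Z_t^\top\Delta\be_{t+1}.
\end{equation}
The statistic of interest is
\[
V=\sqrt{N(T-1)}\;\Sigma_{2,N}^{-1/2}\Sigma_{1,N}(\hat\theta-\theta)/\sigma,
\]
where $\sigma^2$ is the error variance and
\begin{equation}\label{Sigma}
\Sigma_{1,N}=N^{-1}E(\Z_t^\top\X_t\mid\GG_N),\qquad
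\Sigma_{2,N}=N^{-1}E(\X_t^\top\X_t\mid\GG_N).
\end{equation}
These are the matrices of WL: inserting \eqref{stationary} in \eqref{Sigma}
gives the series of traces in their Section A.1. A statement that $V$ converges
in law always includes the assertion that the inverse in \eqref{estimator}
exists with probability tending to one.

\section{Theoretical Assumptions}\label{sec:ass}

The parameter $\theta$ and the law of the errors do not depend on $N$ or $T$.

\begin{assumption}[Model]\label{A1}
We have $\rho<1$. The errors $\epsilon_{i,t}$ are i.i.d.\ and independent of
$\GG_N$, with mean zero, variance $\sigma^2>0$ and finite fourth moment.
\end{assumption}

\begin{assumption}[Random graph]\label{A2}
The pairs $(C_i,U_i)$ are i.i.d., $C_i$ is uniform on $[0,1]$, and
$Ef_1^2<\infty$. The graph is given by \eqref{graphon}, where the $\eta_{ij}$
are i.i.d.\ uniform on $[0,1]$ and independent of these pairs. The probability
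that it has an isolated node tends to zero.
\end{assumption}

\begin{assumption}[Length of the series]\label{A3}
$T\lambda_{\min}^2(\Sigma_{2,N})\to\infty$ in probability.
\end{assumption}

All three follow from the conditions of WL. The distributional requirements
belong to their basic model (their Proposition 1 and Assumption 3.5). Isolated
nodes are excluded by their connectivity condition (their Assumption 3.1).
Their Assumption 4.1(ii) requires
$\tilde m^3/\{T\lambda^2_{\min}(\Sigma_{2,N})\}\to0$ for a sequence
$\tilde m\to\infty$, which implies Assumption \ref{A3}. WL impose their
Assumption 4.1 just before Theorem 2 and use it in the proof, although the
statement does not repeat it. Remark \ref{rem:sharp} shows that the theorem
would be false with no condition of this kind.

\section{Asymptotic Results}\label{sec:res}

We first treat the graph and the node effects as given. The node effects matter
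only through
\[
\tau=\frac1{\sigma^2}\Big(\frac{|\mu|^2}{N}+\frac{|W\mu|^2}{s}\Big),
\]
which compares the means of the two instruments with their fluctuations.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold. Consider any sequence of nonrandom undirected
simple graphs without isolated nodes, nonrandom vectors $\ff$, and lengths
$T\to\infty$. Then $\Sigma_{1,N}$ and $\Sigma_{2,N}$ are nonsingular, and
\[
V\Rightarrow N(0,I_2)\qquad\text{if and only if}\qquad \tau/T\to0 .
\]
\end{theorem}

The number of nodes may be bounded or not. For a fixed network and fixed node
effects, $\tau$ is a constant, and we recover Theorem 1 of WL. The next result
contains their Theorem 2.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold and let $\min(N,T)\to\infty$. Then
$V\Rightarrow N(0,I_2)$ conditionally on $\GG_N$, in probability. That is, with
$\Phi$ the standard normal distribution function,
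\[
\sup_{u\in\R^2}\big|P(V_1\le u_1,\,V_2\le u_2\mid\GG_N)-\Phi(u_1)\Phi(u_2)\big|\to_p0 .
\]
The same holds if Assumption \ref{A3} is replaced by $T/N\to\infty$.
\end{theorem}

When all degrees are of order $N$, Lemma \ref{L2} shows that
$\lambda_{\min}(\Sigma_{2,N})$ is of order $1/N$. The conditions of WL then
force $T/N^2\to\infty$, so the last assertion is a strict improvement.

\begin{Remark}\label{rem:sharp}
If every $f_i$ equals one, then $\tau=(1+N/s)/\{\sigma(1-\alpha-\beta)\}^2$.
The standard normal limit then holds exactly when $T$ is of larger order than
$N/s$, the harmonic mean of the degrees. In particular it fails on the complete
graph with $T=N$, where $N/s=N-1$. With $g\equiv1$ and standard normal $U_i$
independent of $C_i$, this example meets all the conditions of WL apart from
their Assumption 4.1.
\end{Remark}

\begin{Remark}\label{rem:sparse}
Other random graphs, such as sparse ones, can be handled as well. Let $(A,\ff)$
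have any law, let $\GG_N$ be generated by $(A,\ff)$, and suppose that there is
no isolated node with probability tending to one. Suppose also that
$\max_iE(f_i^2\mid A)$ is bounded by a constant. Each entry of $\mu$ or $W\mu$
is a combination of the $f_i$ whose coefficients depend only on $A$ and have
absolute sum at most $(1-\rho)^{-1}$. Hence $E(\tau\mid A)=O(N/s)$. Lemma
\ref{L2} gives $\lambda^2_{\min}(\Sigma_{2,N})=O(s^2/N^2)=O(s/N)$, so Assumption
\ref{A3} implies $\tau/T\to_p0$. The last paragraph of the proof of Theorem
\ref{T2} then applies unchanged.
\end{Remark}

\section{Conclusion}\label{sec:con}

Differencing leaves the martingale structure of a network autoregression intact
up to end terms. The estimator of momentum and influence has its standard normal
limit precisely when those terms are negligible, whatever the geometry of the
graph. We have not revisited Theorems 3--6 of WL, which combine this limit with
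neighbourhood smoothing to estimate the covariate and homophily effects. Our
bound on the powers of $W$ uses the symmetry of $A$, and it would be useful to
find a substitute for directed networks.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Notations}

Dividing $\Y_t$, $\ff$ and $\be_t$ by $\sigma$ changes neither $V$ nor $\tau$,
so we take $\sigma=1$. The letter $K$ denotes constants that depend only on
$\rho$ and $E\epsilon_{1,1}^4$. The graph and $\ff$ are nonrandom, except in the
proof of Theorem \ref{T2} and in Lemma \ref{L4}. Let $n=T-1$, and let $\FF_t$
be generated by the errors up to time $t$.

The matrix $\Sigma_{2,N}$ is positive definite by Lemma \ref{L2}. For
$v\in\R^N$, define the $N\times2$ matrix $H(v)=(v,Wv)(N\Sigma_{2,N})^{-1/2}$,
and put
\[
m=H(\mu),\qquad z_t=\sum_{j\ge0}H(G^j\be_{t-1-j}),\qquad x_t=z_{t+1}-z_t,\qquad
r=|m|_F/\sqrt n .
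\]
Thus $m+z_t$ and $x_t$ are $\Z_t$ and $\X_t$ multiplied on the right by
$(N\Sigma_{2,N})^{-1/2}$. Both $z_t$ and $x_t$ are centred and
$\FF_t$-measurable, and \eqref{Sigma} becomes
\begin{equation}\label{moments}
Ex_t^\top x_t=I_2,\qquad
Ez_t^\top x_t=B:=\Sigma_{2,N}^{-1/2}\Sigma_{1,N}\Sigma_{2,N}^{-1/2}.
\end{equation}

We use the martingale central limit theorem in the following form
\citep[Corollary 3.1 and the remarks after it]{HH}. If the rows $(D_t,\FF_t)$,
$1\le t\le n$, of a martingale difference array satisfy
$\sum_tE(D_t^2\mid\FF_{t-1})\to_p1$ and $\sum_tED_t^4\to0$, then
$\sum_tD_t\Rightarrow N(0,1)$.

\subsection{Proofs}

\noindent\textbf{Proof of Theorem \ref{T1}, sufficiency.}
Nonsingularity is part of Lemma \ref{L2}. Substitution in \eqref{estimator}
gives
\begin{equation}\label{V}
V=B\hat B^{-1}S,\qquad
\hat B=\frac1n\sum_{t=1}^n(m+z_t)^\top x_t,\qquad
S=\frac1{\sqrt n}\sum_{t=1}^n(m+z_t)^\top\Delta\be_{t+1}.
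\end{equation}

\textbf{Step I: summation by parts.} We have
\[
z_t^\top\Delta\be_{t+1}=(z_t^\top\be_{t+1}-z_{t-1}^\top\be_t)-x_{t-1}^\top\be_t .
\]
The bracket telescopes, and $\|z_t^\top\be_{t+1}\|_2=\|z_t\|_2\le K$ by
independence and Lemma \ref{L3}(b). Therefore
\begin{equation}\label{S}
S=R-M+O_p(n^{-1/2}),\qquad
M=\frac1{\sqrt n}\sum_{t=1}^nx_{t-1}^\top\be_t,\qquad
R=\frac{m^\top(\be_{n+1}-\be_1)}{\sqrt n},
\end{equation}
where $E|R|^2=2r^2$. The contribution of $m$ to $\hat B$ also telescopes, to
$m^\top(z_{n+1}-z_1)/n$. By \eqref{moments} and Lemma \ref{L3}(b),
\begin{equation}\label{Bhat}
\|\hat B-B\|_2\le K(1+r)/\sqrt n .
\end{equation}

\textbf{Step II: the martingale.} Fix a unit vector $a\in\R^2$. Then $a^\top M$
is the sum of the martingale differences $D_t=n^{-1/2}(x_{t-1}a)^\top\be_t$.
By \eqref{moments} and Lemma \ref{L3}(b),
\[
\sum_{t=1}^nE(D_t^2\mid\FF_{t-1})
=a^\top\Big(\frac1n\sum_{t=1}^nx_{t-1}^\top x_{t-1}\Big)a\to_p1 .
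\]
Lemma \ref{L3}(a), applied given $\FF_{t-1}$, and Lemma \ref{L3}(b) yield
$\sum_tED_t^4\le K\|x_0\|_4^4/n\to0$. Hence $M\Rightarrow N(0,I_2)$ by the
Cram\'er--Wold device.

\textbf{Step III: conclusion.} Suppose that $\tau/T\to0$. By Lemma \ref{L2},
$r^2\le\tau/n\to0$ and $B^{-1}$ is bounded. Thus $S\Rightarrow N(0,I_2)$ by
\eqref{S}, and $\hat BB^{-1}\to_pI_2$ by \eqref{Bhat}. So $\hat B$ is
invertible with probability tending to one, and
$V=(\hat BB^{-1})^{-1}S\Rightarrow N(0,I_2)$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T2}.}
We work on the event that no node is isolated. Lemma \ref{L1} and the series for
$\mu$ in \eqref{stationary} give
\[
\tau\le2(1-\rho)^{-2}|\ff|^2=O_p(N).
\]
By Lemmas \ref{L2} and \ref{L4},
$N\lambda_{\min}^2(\Sigma_{2,N})\le Ks^2/N=O_p(1)$, so Assumption \ref{A3}
implies $T/N\to\infty$. Under either hypothesis, therefore, $\tau/T\to_p0$.

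Every subsequence now has a further subsequence along which, almost surely,
there is eventually no isolated node and $\tau/T\to0$. The errors are
independent of $\GG_N$, so the sufficiency part of Theorem \ref{T1} applies to
the conditional law of $V$ for each such realization. The distribution functions
converge uniformly because their limit is continuous. This proves the asserted
convergence in probability. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem \ref{T1}, necessity.}
This part is not needed for Theorem \ref{T2}. Steps I and II hold for any $r$.
Suppose that $V\Rightarrow N(0,I_2)$. By \eqref{V} and \eqref{Bhat},
\[
S-V=(\hat B-B)B^{-1}V=O_p\{(1+r)/\sqrt n\},
\]
so \eqref{S} gives $R=O_p(1+r/\sqrt n)$. If $r\to\infty$ along a subsequence,
then $R/r\to_p0$ along it. This is impossible, since $E|R/r|^2=2$ and
$\|R/r\|_4\le K$ by Lemma \ref{L3}(a). Hence $r$ is bounded, $S-V\to_p0$, and
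$R-M\Rightarrow N(0,I_2)$.

The variables $|R|^2$ are uniformly integrable because $\|R\|_4\le Kr$. So are
the $|M|^2$, because they converge in law to $\chi^2_2$ and have mean $2$. It
follows that $E|R-M|^2\to2$. On the other hand $E(R^\top M)=0$. Indeed,
$\be_{n+1}$ is independent of $M$, the terms of $M$ with $t\ge2$ are orthogonal
to $\be_1$, and so is the term with $t=1$ because $x_0$ is centred and
independent of $\be_1$. Thus $E|R-M|^2=2r^2+2$, and $r\to0$. Finally,
$\tau/n\le Kr^2$ by Lemma \ref{L2}. \hfill$\Box$

\subsection{Auxiliary Lemmas}

The first lemma is all that Theorem \ref{T1} needs to know about the powers of
$W$. The symmetrization in its proof is a familiar device for counting walks;
compare \citet{FG}.

\begin{lemma}\label{L1}
For $j\ge1$ we have $|W^j|_F^2\le s$. Consequently, for $j\ge0$,
\[
|G^j|_F\le\rho^j\sqrt N,\qquad |WG^j|_F\le\rho^j\sqrt s .
\]
\end{lemma}

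\begin{proof}
Write $W^{j-1}=(p_{ik})$. The matrix $(d_ip_{ik})$ is nonnegative with row sums
$d_i$, and it is symmetric because $A$ is. Row $i$ of $W^j$ is the average of
the rows of $W$ with weights $p_{ik}$, and row $k$ of $W$ has squared norm
$1/d_k$. By convexity and the inequality $2uv\le u^2+v^2$,
\[
|W^j|_F^2\le\sum_{i,k}\frac{p_{ik}}{d_k}
\le\frac12\sum_{i,k}d_ip_{ik}\Big(\frac1{d_i^2}+\frac1{d_k^2}\Big)=s .
\]
The other bounds follow from the binomial expansion of
$(\alpha I_N+\beta W)^j$ and $s\le N=|I_N|_F^2$.
\end{proof}

\begin{lemma}\label{L2}
With $\Lambda=\diag(N,s)$, we have $\Lambda\preceq N\Sigma_{2,N}\preceq K\Lambda$.
In particular, for $v\in\R^N$,
\begin{equation}\label{H}
|H(v)|_F^2\le\frac{|v|^2}N+\frac{|Wv|^2}s\le K|H(v)|_F^2 .
\end{equation}
Moreover $|Ba|\ge|a|/2$ for all $a\in\R^2$, so $\Sigma_{1,N}$ is nonsingular.
\end{lemma}

\begin{proof}
The matrix $\X_t$ is $(\be_t,W\be_t)$ plus an $\FF_{t-1}$-measurable term. Hence
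\[
N\Sigma_{2,N}\succeq E\{(\be_t,W\be_t)^\top(\be_t,W\be_t)\}=\Lambda,
\]
where the off-diagonal entries vanish because $\tr W=0$. The diagonal entries of
$N\Sigma_{2,N}$ are $E|\Delta\Y_t|^2\le4\sum_j|G^j|_F^2\le KN$ and
$E|W\Delta\Y_t|^2\le4\sum_j|WG^j|_F^2\le Ks$, by Lemma \ref{L1}. A positive
semidefinite $2\times2$ matrix is at most twice its diagonal, which gives the
upper bound. Inverting the two bounds gives \eqref{H}.

Since $\Z_{t+1}=\Z_t+\X_t$ has the same law as $\Z_t$, expanding
$E\Z_{t+1}^\top\Z_{t+1}$ shows that
$\Sigma_{1,N}+\Sigma_{1,N}^\top+\Sigma_{2,N}=0$. Thus $B+B^\top=-I_2$, and
$|a|\,|Ba|\ge|a^\top Ba|=|a|^2/2$.
\end{proof}

\begin{lemma}\label{L3}
(a) For every nonrandom matrix $L$ with $N$ columns, $\|L\be_t\|_4\le K|L|_F$.

(b) We have $\|z_t\|_4\le K$ and, for every integer $l$,
\[
\Big\|\frac1n\sum_{t=1}^nz_t^\top z_{t+l}-Ez_0^\top z_l\Big\|_2\le\frac K{\sqrt n}.
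\]
By linearity and stationarity, the same bounds hold with $x$ in place of $z$ in
either factor or both, and for any $n$ consecutive values of $t$.
\end{lemma}

\begin{proof}
(a) The matrix $\Gamma=L^\top L$ satisfies $|\Gamma|_F\le\tr\Gamma=|L|_F^2$.
Expanding the square,
\[
E(\be_t^\top\Gamma\be_t)^2
=(\tr\Gamma)^2+2|\Gamma|_F^2+(E\epsilon_{1,1}^4-3)\sum_i\Gamma_{ii}^2\le K|L|_F^4 .
\]
(b) Part (a), \eqref{H} and Lemma \ref{L1} give $\|H(G^j\be_t)\|_4\le K\rho^j$.
Summing over $j$ bounds $\|z_t\|_4$. Next, write
\[
z_t^\top z_{t+l}=\sum_{j,k\ge0}Q_t^{jk},\qquad
Q_t^{jk}=H(G^j\be_{t-1-j})^\top H(G^k\be_{t+l-1-k}),
\]
so that $\|Q_t^{jk}\|_2\le K\rho^{j+k}$ by the Cauchy--Schwarz inequality. Fix
$j$ and $k$. If the two time indices coincide, the $Q_t^{jk}$ are independent
over $t$. If not, $Q_t^{jk}$ is linear in the later of its two error vectors, so
the $Q_t^{jk}$ are martingale differences in $t$. In both cases they are
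uncorrelated, and
\[
\Big\|\sum_{t=1}^n(Q_t^{jk}-EQ_t^{jk})\Big\|_2\le K\rho^{j+k}\sqrt n .
\]
Summing over $j$ and $k$ completes the proof.
\end{proof}

The last lemma serves only to derive $T/N\to\infty$ from Assumption \ref{A3}.

\begin{lemma}\label{L4}
Under Assumption \ref{A2}, $s=O_p(\sqrt N)$.
\end{lemma}

\begin{proof}
Let $p(u)=\int_0^1g(u,v)\,dv$. Suppose that $P\{p(C_1)\le1/N\}\ge1/N$, and
choose a set $J\subset\{p\le1/N\}$ of Lebesgue measure $1/N$. The $N$ events
``node $i$ is isolated and is the only node with trait in $J$'' are disjoint.
Conditioning on $C_i$ shows that each has probability at least
$N^{-1}(1-2/N)^{N-1}$. An isolated node then exists with probability at least
$(1-2/N)^{N-1}$, which tends to $e^{-2}$. By Assumption \ref{A2}, we must
therefore have $P\{p(C_1)\le1/N\}<1/N$ for all large $N$. In particular
$E\{p(C_1)^{-1/2}\}<\infty$.

Given $C_i=u$, the degree $d_i$ is binomial with parameters $N-1$ and $p(u)$, so
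\[
E\Big(\frac1{1+d_i}\,\Big|\,C_i=u\Big)=\frac{1-\{1-p(u)\}^N}{Np(u)}
\le\min\Big\{1,\frac1{Np(u)}\Big\}\le\frac1{\sqrt{Np(u)}} .
\]
Hence $E\sum_i(1+d_i)^{-1}=O(\sqrt N)$. When no node is isolated,
$s\le2\sum_i(1+d_i)^{-1}$, and the claim follows from Markov's inequality.
\end{proof}

\end{document}
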